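# Seasoning While It Cooks: Discriminator Guidance Without Accurate Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Husain, De Bortoli and Nock refine a generative model by reweighting it with the best discriminator from a convex class. In a diffusion model, one does this at every noise level and follows the gradients of the discriminators. This sampler does not produce the refined model, and its gradients can be arbitrarily wrong even when the classification risk is nearly optimal. We show that it is accurate all the same. For every bounded convex class, if the refined models are within Hellinger distance $\varepsilon$ of the noised data in $\mathbb R^d$, then the unmodified guided SDE has total variation error $\tilde O(\varepsilon\sqrt d)$. No derivative of the discriminators enters the bound. This gives the sampler a generalization bound in terms of ordinary Rademacher complexity. The threshold $\varepsilon\approx d^{-1/2}$ is sharp up to logarithms, and the result is false without convexity.

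## 1 Introduction

Discriminator guidance (Kim et al., 2022) corrects a pretrained diffusion model by adding the gradient of a classifier's logit to its score. Husain et al. (2026) explain the correction through duality. Given data $\hat P$, a model $\mu$ and a convex class $\mathcal H$ closed under adding constants, the optimal discriminator $h^*$ defines a refined model $\mu^{\mathcal H}=f'^{-1}(h^*)\,\mu$. It satisfies

$$d_{\mathcal H}(\hat P,\mu^{\mathcal H})=\mathsf D_{f,\mathcal H}(\hat P,\mu)-\mathsf I_f(\mu^{\mathcal H}:\mu),\tag{1}$$

where $d_{\mathcal H}$ is the integral probability metric, $\mathsf I_f$ is the $f$-divergence, and $\mathsf D_{f,\mathcal H}$ is its variational form restricted to $\mathcal H$. A Rademacher bound for $\mu^{\mathcal H}$ follows.

The algorithm, however, computes a separate refinement $\mu_t^{\mathcal H}$ at each noise level $t$ and inserts its score into the reverse SDE. As Husain et al. note, the output is not $\mu^{\mathcal H}$. There is also a mismatch: training controls the values of a discriminator, while the SDE uses only its gradient. This raises the question:

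> If the refined model is close to the data at every noise level, must the guided sampler be close too?

Girsanov's theorem cannot give a positive answer, because the divergence between the path laws can be arbitrarily large. The answer is nevertheless yes. The reason is the convexity of $\mathcal H$, which was assumed in order to obtain (1). Our contributions are the following.

▷ **(Theorems 1 and 2)** The reverse SDE tolerates an arbitrarily large drift error $\nabla w_t$, provided that $w_t$ is small and does not change too quickly with $t$. Optimal discriminators in a convex class always change slowly enough.

▷ **(Theorems 3 and 4)** The guided sampler has error $\tilde O(\varepsilon\sqrt d)$, and so it inherits a Rademacher generalization bound.

▷ **(Theorem 5)** The thresholds in dimension and in speed are both sharp up to logarithms. Exact optimizers over a nonconvex class can fail already in dimension two.

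## 2 Related Work

We discuss guidance first and then the stability of diffusions.

The duality behind (1) goes back to Liu and Chaudhuri (2018). Verine et al. (2025) observe that an oscillating discriminator can have nearly optimal cross-entropy and a huge gradient error. They deduce a large output divergence under the hypothesis that the guided score is the score of the guided marginals. Example 1 shows that without this hypothesis, oscillation in space need not harm the output.

The closest positive result is that of Sahu et al. (2026) for classifier guidance. They assume that the gradient and Laplacian of the log-classifier obey the same bounds as the truth. Excess risk $\varepsilon^2$ then gives squared gradient error $\tilde O(d\varepsilon)$, and hence total variation error $\tilde O(\sqrt{d\varepsilon})$. They also show that their gradient bound is optimal and fails without smoothness. By avoiding the gradient error altogether, we remove these derivative bounds and improve $\sqrt{d\varepsilon}$ to $\varepsilon\sqrt d$. Unlike them, we assume bounded logits and work in continuous time. Feynman–Kac correctors (Skreta et al., 2025) modify the sampler, whereas we leave it unchanged.

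Standard convergence results for diffusion models assume a small $L^2$ score error (Chen et al., 2022). Mimikos-Stamatopoulos et al. (2024) and Giapitzakis et al. (2026) replace path-space arguments by the backward Kolmogorov equation. We use that equation too, but assume nothing about the score error.

Several ideas in the proofs are classical. A small, rapidly oscillating periodic potential only slightly slows a diffusion (Lifson and Jackson, 1962), whereas a travelling wave transports it (Jansons and Lythe, 1998; Reimann, 2002). Parabolic equations in divergence form gain half a time derivative from their energy estimate (Ladyzhenskaya et al., 1968). Theorem 2 uses difference quotients in the manner of Santambrogio (2018).

## 3 Preliminaries

**Notation.** For a probability measure $\nu$ on $\mathbb R^d$, let $\nu_t=\nu*\mathcal N(0,tI)$, identified with its density. We write $\|\cdot\|_p$ for the norm of $L^2(p)$ when $p$ is a density, and $\mathsf{Hel}(p,q)^2=\int(\sqrt p-\sqrt q)^2$.

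Call $\nu$ *regular* if it has all moments and every spatial derivative of $\log\nu_t$ of order at least two is bounded, locally uniformly in $t>0$. These derivatives are given by posterior cumulants, so compactly supported measures are regular. Throughout, $T\ge2\delta>0$.

**Refinement at each noise level.** Let $f$ be convex with $f(1)=0$, and $C^2$ on $(0,\infty)$ with $f''>0$. The *logit* of a discriminator $h$ is $\log f'^{-1}(h)$. For a model $\mu$ and a training distribution $\hat P$, define

$$\mathsf R_t(h)=\int h\,\hat P_t-\int f^\star(h)\,\mu_t,\qquad \mathsf D_{f,\mathcal H}(\hat P_t,\mu_t)=\sup_{h\in\mathcal H}\mathsf R_t(h).$$

Let $h_t$ be a maximizer, let $g_t$ be its logit, and put $\mu_t^{\mathcal H}=e^{g_t}\mu_t$. The *guided sampler* is

$$dY_s=\big(\nabla\log\mu_{T-s}+\nabla g_{T-s}\big)(Y_s)\,ds+dW_s,\qquad Y_0\sim\pi.\tag{2}$$

Its output $\mathsf Q$ is the law of $Y_{T-\delta}$.

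**Assumption 1.** The model $\mu$ has compact support. All logits of $\mathcal H$ take values in $[-B,B]$. The class $\mathcal H$ is closed under locally uniform limits, and its members share some finite Lipschitz constant.

The last sentence ensures that maximizers exist and that (2) is well posed. The Lipschitz constant appears in none of our bounds. A class closed under adding constants is covered whenever its optimal logits lie in $[-B,B]$, since imposing that constraint preserves convexity and the maximizers. Constants $c,C$ depend only on $f$ and $B$.

## 4 Why the seasoning survives the sampler

We first establish a stability theorem and a regularity theorem. We then combine them, derive a generalization bound, and show where the guarantee ends.

### 4.1 Two ingredients

The first result concerns any reverse SDE whose drift error is a gradient.

**Theorem 1.** *Let $\nu$ be regular. Let $w:[\delta,T]\times\mathbb R^d\to[-B,B]$ be Lipschitz in $x$ uniformly in $t$, with $t\mapsto w_t$ absolutely continuous in $L^2_{\rm loc}$. Suppose that $\|w_t\|_{\nu_t}\le\varepsilon\le1$ for all $t$. Define the length*

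$$\mathsf L(J)=\int_J\|\partial_tw_t\|_{\nu_t}\,dt,$$

*and choose $0<\eta\le\varepsilon/\sqrt d$ with $\mathsf L([\delta,(1+\eta)\delta])\le\varepsilon$. The reverse SDE with drift $\nabla\log\nu_t+\nabla w_t$, started from $\nu_T$, has an output $\mathsf Q$ satisfying*

$$\mathrm{TV}(\nu_\delta,\mathsf Q)\le C\varepsilon\Big(\mathsf L([\delta,T])+\sqrt d\,\log\frac T{\eta\delta}\Big).$$

*Proof sketch (details in Section 6.2).* With the weight $e^{2w}\nu_t$, the backward equation takes divergence form and $\nabla w$ disappears. The remaining difficulty is the time derivative of the weight. We cut time into blocks of length $\varepsilon$ as measured by $\mathsf L$, bound the motion of the solution on each block by its energy, and sum by parts. ∎

**Example 1 (Oscillating guidance).** Let $w_t(x)=\varepsilon\sin(\omega x_1)$. The KL divergence between the path laws is asymptotic to $\varepsilon^2\omega^2(T-\delta)/4$ as $\omega\to\infty$. Yet $\mathsf L=0$, so the output error is $\tilde O(\varepsilon\sqrt d)$ uniformly in $\omega$.

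The discriminators $h_t$ are trained separately, with no penalty linking different levels. Convexity links them anyway.

**Theorem 2.** *Under Assumption 1, let $\mathcal H$ be convex. For every training distribution $\hat P$, the path $t\mapsto g_t$ is absolutely continuous in $L^2_{\rm loc}$ on $[\delta,T]$, and*

$$\int_\delta^T t\,\|\partial_tg_t\|_{\mu_t}^2\,dt\le Cd\log\frac T\delta.$$

*Proof sketch (details in Section 6.3).* As a function of $\log t$, the optimal value has second derivative at least $c\|t\partial_th_t\|_{\mu_t}^2-Cd$. Its first derivative is $O(\sqrt d)$. Integrating gives the claim. ∎

### 4.2 A guarantee for the guided sampler

**Theorem 3.** *Under Assumption 1, let $\mathcal H$ be convex, and let $P$ and $\hat P$ be arbitrary probability measures. If $\mathsf{Hel}(P_t,\mu_t^{\mathcal H})\le\varepsilon\le1$ for all $t\in[\delta/2,T]$, then*

$$\mathrm{TV}(P_\delta,\mathsf Q)\le\mathrm{TV}(P_T,\pi)+C\varepsilon\sqrt d\,\log\frac{dT}{\varepsilon\delta}.$$

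*Proof sketch (details in Section 6.4).* Changing the data by $O(\varepsilon^2)$ in total variation makes the true log-ratio bounded. Apply Theorem 1 to the difference between $g_t$ and this log-ratio, and bound its length by Theorem 2. ∎

No bound on $dP/d\mu$ is assumed. Theorems 2 and 3 also hold for the logistic loss over a convex set of bounded *logits*, because their proofs use only boundedness and strong concavity of the objective.

For a nonconvex class, one can enforce slow variation by limiting the number of noise levels at which the discriminator is consulted.

**Corollary 1.** *Let $\mu$ have compact support, and let $\delta/2=t_0<\dots<t_K=T$ be a geometric grid with $K\ge\varepsilon^{-1}\sqrt d\log(2T/\delta)$. Let $g_{t_k}$ be any Lipschitz functions bounded by $B$ with $\mathsf{Hel}(P_{t_k},e^{g_{t_k}}\mu_{t_k})\le\varepsilon\le1$. Interpolate them linearly in $\log t$. Then (2) satisfies*

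$$\mathrm{TV}(P_\delta,\mathsf Q)\le\mathrm{TV}(P_T,\pi)+CK\varepsilon^2+C\varepsilon\sqrt d\,\log\frac{KT}\delta.$$

The smallest admissible $K$ recovers the rate of Theorem 3, without convexity or exact optimization.

### 4.3 Generalization of the guided sampler

Now let $\hat P$ be the empirical measure of $n$ independent draws from $P$. Define

$$\mathsf A=\sup_t\big[\mathsf I_f(P_t:\mu_t)-\mathsf D_{f,\mathcal H}(P_t,\mu_t)\big],\qquad \mathscr R_n=\sup_t\ \mathbb E\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\zeta_ih(X_i).$$

Here $t$ ranges over $[\delta/2,T]$, the $X_i\sim P_t$ are independent, and the $\zeta_i$ are independent uniform signs.

**Theorem 4.** *Under Assumption 1, let $\mathcal H$ be convex. With probability at least $1-\beta$,*

$$\mathrm{TV}(P_\delta,\mathsf Q)\le\mathrm{TV}(P_T,\pi)+C\sqrt d\,\log\frac{ndT}\delta\left(\mathsf A+\mathscr R_n+\sqrt{\frac1n\log\frac{ndT}{\beta\delta}}\right)^{1/2}.$$

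*Proof sketch (details in Section 6.5).* The excess classification risk dominates the squared Hellinger distance. Bound it uniformly in $t$ and apply Theorem 3. ∎

**Approximation term.** The quantity $\mathsf A$ is the part of the $f$-divergence that $\mathcal H$ fails to detect. It depends only on the values of the discriminators, and it decreases as the class grows.

**Complexity term.** The quantity $\mathscr R_n$ is the complexity of $\mathcal H$ itself, with no reference to gradients. For example, take $f(r)=r\log r$, and let the logits range over $B$ times the closed convex hull of the units $\tanh(\langle a,x\rangle+b)$ with $|a|\le\omega$. These units form a VC-subgraph class, so $\mathscr R_n\le C\sqrt{d/n}$ for every $\omega$. Steeper units can only improve the bound.

### 4.4 Where the guarantee ends

The power of $\varepsilon$ in Theorem 3 is optimal. To see this, take $d=\delta=1$, $T=2$ and $\pi=P_T$, let $\mu$ and $P$ be point masses at $0$ and $\varepsilon$, and use the zero logit. The output is $\mathcal N(\varepsilon/2,1)$ instead of $\mathcal N(\varepsilon,1)$. The next theorem treats speed, dimension and convexity.

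**Theorem 5.** *Let $\delta=B=1$ and $T=2$, and start each sampler from the true law at level $T$. There is a universal $c>0$ such that, for all small $\varepsilon$ and with $\lambda=\log(1/\varepsilon)$, the total variation error can be at least $c$ in each of the following situations.*

*(a) In the setting of Theorem 1, with $d=2$, $\|w_t\|_{\nu_t}\le2\varepsilon$ and $\|\partial_tw_t\|_{\nu_t}\le2\lambda^6/\varepsilon$.*

*(b) In the setting of Theorem 3, with $\hat P=P$, $d=2+\lceil\lambda^7/\varepsilon^2\rceil$ and $\mathsf{Hel}(P_t,\mu_t^{\mathcal H})\le2\varepsilon$.*

*(c) In the setting of Theorem 3 without convexity, with $\hat P=P$, $d=2$, $f(r)=r\log r$ and $\mathsf{Hel}(P_t,\mu_t^{\mathcal H})\le\varepsilon$.*

*Proof sketch (details in Section 6.6).* For (a), place inward travelling waves in a lattice of discs of total mass $O(\varepsilon^2)$. The sampler soon touches a disc and is trapped with constant probability. For (b), replace time by the normalized squared norm of the other coordinates. A fixed discriminator then reads the noise level from its input and acts as a moving wave. For (c), a second coordinate forces the optimizer to follow a plane wave. ∎

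Thus neither $\varepsilon\mathsf L\ll1$ nor $\varepsilon\sqrt d\ll1$ can be relaxed by more than logarithmic factors.

Part (b) also shows that (1) does not pass to the sampler in general. Take the KL loss and add constants to the class, which leaves the drift unchanged. Then $\mathsf I_f(\mathsf Q:\mu_\delta)\to\infty$, while the other two terms in (1) remain bounded.

## 5 Conclusion

For bounded convex classes, accurate classification at each noise level makes the guided SDE accurate, however large the error in its drift. The stability estimate requires regularity across noise levels, and convexity supplies it.

The results have limitations. They use the exact score of $\mu_t$ and a continuous-time sampler, so an Euler scheme may still need steps that shrink with the roughness of the discriminators. Our constants are exponential in $B$ for the usual losses. Finally, Theorem 5 locates the threshold for failure but does not determine the optimal dependence on $d$ below that threshold.

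## 6 Appendix

### 6.1 Notation and heat flow estimates

We write $A\lesssim A'$ for $A\le CA'$. Let $(X_t)$ be Brownian motion started from $\nu$, so that $X_t=X_0+\sqrt tZ$ with $Z$ standard Gaussian. Differentiating the Gaussian kernel and applying Jensen's inequality gives

$$\nabla\log\nu_t=-\frac{\mathbb E[Z\mid X_t]}{\sqrt t},\qquad\|\partial_t\log\nu_t\|_{\nu_t}\le\frac{\sqrt d}t,\qquad\int|(t\partial_t)^2\nu_t|\le d.\tag{3}$$

For $s\le t$, integrating the middle bound and comparing kernels gives

$$\mathsf{Hel}(\nu_s,\nu_t)\le\sqrt d\log(t/s),\qquad\nu_s\le(t/s)^{d/2}\nu_t.\tag{4}$$

By the triangle inequality,

$$\big|\|z\|_p-\|z\|_q\big|\le\|z\|_\infty\,\mathsf{Hel}(p,q).\tag{5}$$

**Lemma 1.** *Let $X\sim p$, a standard Gaussian $Z$ and a scalar $\zeta$ with $|\zeta|\le1$ be jointly distributed. Put $V(x)=\theta^{-1/2}\mathbb E[\zeta Z\mid X=x]$. For every density $m\le2p$ and every function $z$,*

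$$\theta\,\big\||V|^2\big\|_m\lesssim d,\qquad\theta\,\|zV\|_m^2\lesssim d\|z\|_m^2+\|z^2\|_m.$$

*Proof.* We have $\theta|V|^2\le2d+\Xi$, where $\Xi=\mathbb E[(|Z|^2-2d)_+\mid X]$. Moreover $\|\Xi\|_p^2\le d^{-2}\mathbb E(|Z|^2-d)^4\le60$. Apply Cauchy–Schwarz. ∎

### 6.2 Proof of Theorem 1

We may assume $\varepsilon\sqrt d\le c_0$ for a small constant $c_0\le1$, since otherwise the claim is trivial.

We may also assume that $w$ is smooth and compactly supported in $x$. To arrange this, multiply by a spatial cutoff, extend constantly in time, and mollify. The hypotheses persist with $2\varepsilon$ in place of $\varepsilon$, and the length grows by an arbitrarily small amount. The gradients converge boundedly and almost everywhere, so the output laws converge in total variation by Girsanov's theorem.

Write $\|\cdot\|_t=\|\cdot\|_{\nu_t}$, and set

$$\sigma_t=\nabla\log\nu_t,\qquad a=e^{2w},\qquad b=a-1,$$

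$$\Gamma_t=\|\partial_tw_t\|_t+\frac{\sqrt d}t,\qquad U=\varepsilon\Big(\mathsf L([\delta,T])+\sqrt d\log\frac T{\eta\delta}\Big).$$

Then $a\asymp1$ and $\varepsilon+\varepsilon\int_\delta^T\Gamma\lesssim U$. By (3) and Lemma 1,

$$\|b\|_t\lesssim\varepsilon,\qquad\Big\|\frac{\partial_t(b\nu_t)}{\nu_t}\Big\|_t\lesssim\Gamma_t,\qquad\|b\sigma_t\|_t^2\lesssim\frac{d\varepsilon^2+\varepsilon}t\lesssim\frac{\varepsilon\sqrt d}t.\tag{6}$$

Fix a smooth compactly supported $\varphi$ with $0\le\varphi\le1$. Let $\phi_t(x)$ be the expectation of $\varphi$ at the output when the perturbed sampler starts from $x$ at level $t$. Then $0\le\phi\le1$, $\phi_\delta=\varphi$, and

$$\partial_t\phi=\tfrac12\Delta\phi+(\sigma_t+\nabla w)\cdot\nabla\phi.$$

Since $\nu$ is regular, all spatial derivatives of $\phi$ are bounded, which justifies the integrations by parts below. We must show that $|\int\phi_T\nu_T-\int\varphi\,\nu_\delta|\lesssim U$.

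**Step 1: divergence form.** Let $\psi$ solve the same equation with $w=0$, and put $\chi=\phi-\psi$. For any smooth positive weight $m$,

$$am\,\partial_t\chi=\tfrac12\nabla\cdot(am\nabla\chi)+am\big(\sigma_t-\tfrac12\nabla\log m\big)\cdot\nabla\chi+\tfrac12m\nabla b\cdot\nabla\psi.\tag{7}$$

Take $m=\nu_t$, multiply by $F'(\chi)$, and use $\partial_t\nu_t=\frac12\Delta\nu_t$. For $F(z)=z$ or $F(z)=z^2$, this gives

$$\begin{aligned}\frac d{dt}\int F(\chi)a\nu_t={}&\int F(\chi)\,\partial_t(b\nu_t)-\frac12\int F''(\chi)|\nabla\chi|^2a\nu_t\\&+\frac12\int\Big[F'(\chi)\big(\sigma_t\cdot\nabla\chi-\Delta\psi-\sigma_t\cdot\nabla\psi\big)-F''(\chi)\nabla\chi\cdot\nabla\psi\Big]b\nu_t.\end{aligned}\tag{8}$$

**Step 2: the lowest noise levels.** On $J_0=[\delta,(1+\eta)\delta]$ we have $\int_{J_0}\Gamma\le2\varepsilon$ and $\int_{J_0}\|b\sigma_t\|_t^2\lesssim\varepsilon^2$. Apply (8) with $\psi=0$. The choice $F(z)=z^2$ gives $\int_{J_0}\|\nabla\phi_t\|_t^2\,dt\lesssim1$. Hence some $t_1\in J_0$ satisfies $\|\nabla\phi_{t_1}\|_{t_1}^2\lesssim1/(\eta\delta)$. The choice $F(z)=z$ then gives

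$$\Big|\int\phi_{t_1}\nu_{t_1}-\int\varphi\,\nu_\delta\Big|\lesssim\varepsilon.\tag{9}$$

Put $\ell^2=\varepsilon^2\eta\delta/d$ and $t_0=t_1-\ell^2$. From now on, take

$$\psi_t(x)=\mathbb E[\phi_{t_1}(X_{t_0})\mid X_t=x].$$

Then $|\chi|\le1$, and $\int\psi_t\nu_t$ is constant in $t$. By (4), $\nu_s\le2\nu_{t_1}$ for $s\in[t_0,t_1]$. Therefore, with $Z$ a standard Gaussian independent of $X_{t_0}$,

$$\int|\chi_{t_1}|\nu_{t_1}\le\mathbb E\big|\phi_{t_1}(X_{t_0}+\ell Z)-\phi_{t_1}(X_{t_0})\big|\le\sqrt d\int_0^\ell\|\nabla\phi_{t_1}\|_{t_0+u^2}\,du\lesssim\varepsilon.\tag{10}$$

**Step 3: bounds on $\psi$.** For $t\ge t_1$, put $\theta=t-t_0$ and

$$S_t=\varepsilon\sqrt d\,\big(\|\nabla\psi_t\|_t^2+1/\theta\big).$$

We have $\frac d{dt}\int\psi_t^2\nu_t=-\|\nabla\psi_t\|_t^2$ and $\ell^2\ge\eta^3\delta$. Hence $\int_{t_1}^TS_t\,dt\lesssim U$.

Write $X_t=X_{t_0}+\sqrt\theta Z$ and $\zeta=\phi_{t_1}(X_{t_0})-\psi_t(X_t)$. Differentiating the posterior gives

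$$\nabla\psi_t=-\frac{\mathbb E[\zeta Z\mid X_t]}{\sqrt\theta},\qquad\partial_t\psi_t=\frac{\mathbb E[\zeta(|Z|^2-d)\mid X_t]}{2\theta}.$$

Let $m=\nu_s$ with $0\le\log(t/s)\le\varepsilon/\sqrt d$, so that $m\le2\nu_t$ by (4). Let $V$ be either $\sigma_t$ or $\sigma_s$. Lemma 1, applied to $V$ and to $\nabla\psi$, gives

$$\big\||V||\nabla\psi|\big\|_m^2\lesssim\frac dt\Big(\|\nabla\psi\|_t^2+\frac1\theta\Big)\le\Big(\frac{S_t}\varepsilon\Big)^2.$$

Since $\Delta\psi=2\partial_t\psi-2\sigma_t\cdot\nabla\psi$ and $\|\partial_t\psi\|_t\le\sqrt d/\theta$, we also have $\|\Delta\psi\|_m\lesssim S_t/\varepsilon$. Using Lemma 1 once more with $z=b$, we conclude that

$$\|bV\|_m^2+\|b\nabla\psi\|_m^2+\|b\|_m\Big(\|\Delta\psi\|_m+\big\||V||\nabla\psi|\big\|_m\Big)\lesssim S_t.\tag{11}$$

**Step 4: motion within a block.** Partition $[t_1,T]$ into intervals $J_k=[s_{k-1},s_k]$, $1\le k\le K$, with $\int_{J_k}\Gamma\le\varepsilon$ and $K\le1+\varepsilon^{-1}\int\Gamma$. Then $K\varepsilon^2\lesssim U$. Define

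$$E_k=\int_{J_k}\|\nabla\chi_t\|_t^2\,dt,\qquad E=\sum_kE_k,\qquad M_k=\sup_{t,t',t''\in J_k}\|\chi_t-\chi_{t'}\|_{t''}.$$

We claim that

$$\sum_kM_k^2\lesssim U+E.\tag{12}$$

Fix $k$, and put $s=s_{k-1}$ and $m=\nu_s$. Since $\log(s_k/s)\le\varepsilon/\sqrt d$, Step 3 applies throughout $J_k$. Choose $t^*\in J_k$ with $|J_k|\,\|\nabla\chi_{t^*}\|_{t^*}^2\le E_k$. Put $z=\chi_t-\chi_{t^*}$ and $N(t)=\int z^2am$. By (7),

$$\begin{aligned}N'={}&\int z^2(\partial_ta)\,m-\int\nabla z\cdot\nabla\chi\,am+\int z\,(2\sigma_t-\sigma_s)\cdot\nabla\chi\,am\\&-\int\big[\nabla z\cdot\nabla\psi+z(\Delta\psi+\sigma_s\cdot\nabla\psi)\big]bm.\end{aligned}$$

Since $|z|\le2$, the first integral is $O(\sqrt N\,\Gamma_t)$. For the third, Lemma 1 gives $\|zV\|_m^2\lesssim(dN+\sqrt N)/t$. For the fourth we use (11). Young's inequality now yields

$$|N'|\lesssim\sqrt N\,\Gamma_t+\frac{d}tN+\|\nabla\chi_t\|_t^2+\|\nabla\chi_{t^*}\|_{t^*}^2+S_t.$$

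Integrate from $t^*$, where $N$ vanishes. With $\bar N=\max_{J_k}N$, we obtain

$$\bar N\lesssim\varepsilon\sqrt{\bar N}+\varepsilon\sqrt d\,\bar N+E_k+\int_{J_k}S.$$

For $c_0$ small enough, this gives $\bar N\lesssim\varepsilon^2+E_k+\int_{J_k}S$. By (4) and (5), replacing $m$ by $\nu_{t''}$ changes the norm of $z$ by at most $2\varepsilon$. So $M_k^2$ obeys the same bound, and summing over $k$ proves (12).

**Step 5: summation by parts.** Let $G_t=F(\chi_t)$. Then

$$\begin{aligned}\int_{t_1}^T\!\!\int G_t\,\partial_t(b\nu_t)={}&\Big[\int G_t\,b\nu_t\Big]_{t_1}^T+\sum_k\int_{J_k}\!\int(G_t-G_{s_k})\,\partial_t(b\nu_t)\\&-\sum_k\int(G_{s_k}-G_{s_{k-1}})\,b_{s_{k-1}}\nu_{s_{k-1}}.\end{aligned}$$

By (6) and (12), the absolute value of this expression is at most a constant times

$$\varepsilon+\varepsilon\sum_kM_k\lesssim\varepsilon+\sqrt{K\varepsilon^2}\,\sqrt{U+E}\lesssim U+\sqrt{UE}.$$

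By (11) with $s=t$, the time integral of the second line of (8) is also $O(U+\sqrt{UE})$.

Now integrate (8) over $[t_1,T]$ and use (10). The choice $F(z)=z^2$ gives $E\lesssim U+\sqrt{UE}$, so $E\lesssim U$. The choice $F(z)=z$ then gives $|\int\chi_Ta\nu_T|\lesssim U$, and hence $|\int\chi_T\nu_T|\lesssim U$. Finally, by (10) and (9),

$$\int\psi_T\nu_T=\int\psi_{t_1}\nu_{t_1}=\int\varphi\,\nu_\delta+O(\varepsilon).$$

Adding the last two estimates and taking the supremum over $\varphi$ completes the proof. ∎

### 6.3 Proof of Theorem 2

Index all quantities by $u=\log t$, and let $D(u)=\mathsf R_u(h_u)$. The functions $h$ and $f^\star(h)$ are uniformly bounded on $\mathcal H$. So (3) gives

$$|\partial_u\mathsf R_u(h)|\le C\sqrt d,\qquad|\partial_u^2\mathsf R_u(h)|\le Cd.$$

In particular, $D$ is $C\sqrt d$-Lipschitz.

On the range of $\mathcal H$ we have $(f^\star)''\ge c$. Comparing $h_u$ with the midpoint $(h+h_u)/2\in\mathcal H$ therefore gives

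$$D(u)-\mathsf R_u(h)\ge c\|h-h_u\|_{\mu_u}^2\qquad(h\in\mathcal H).$$

It follows that $h_u$ is unique and depends continuously on $u$ in $L^2_{\rm loc}$. Apply this inequality at $u+\tau$ with $h=h_u$, and use $D(u-\tau)\ge\mathsf R_{u-\tau}(h_u)$. We obtain

$$c\|h_{u+\tau}-h_u\|_{\mu_{u+\tau}}^2\le D(u+\tau)-2D(u)+D(u-\tau)+Cd\tau^2.$$

Integrate over $[\log\delta,\log T]$. The second difference telescopes to two integrals of $D(u+\tau)-D(u)$ over intervals of length $\tau$, so it contributes at most $C\sqrt d\,\tau^2$.

Divide by $\tau^2$ and let $\tau\to0$. By weak compactness and lower semicontinuity, $h$ has a weak derivative with $\int\|\partial_uh_u\|_{\mu_u}^2\,du\le Cd\log(T/\delta)$. The logit is a $C^1$ function of $h$ with bounded derivative, so the same bound holds for $g$. ∎

### 6.4 Proofs of Theorem 3 and Corollary 1

In both statements we may assume that $\varepsilon\sqrt d$ is smaller than a constant of our choice.

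**Lemma 2.** *Let $\mu$ have compact support, and suppose that $|g|\le B$ and $\mathsf{Hel}(P_{\delta/2},e^g\mu_{\delta/2})\le\varepsilon\le1/4$. There is a regular $\nu$ such that $\tilde P_t=\nu_{t-\delta/2}$ and $u_t=\log(\tilde P_t/\mu_t)$ satisfy*

$$\int|\tilde P_t-P_t|\le12\varepsilon^2,\qquad|u_t|\le B+2,\qquad\|\partial_tu_t\|_{\mu_t}\lesssim\frac{\sqrt d}t$$

*for $t\in[3\delta/4,T]$. On this interval the functions $u_t$ are uniformly Lipschitz.*

*Proof.* Let $q=P_{\delta/2}/\mu_{\delta/2}$ and $r=e^g$. Let $\bar q$ be $q$ clipped to $[e^{-B}/2,2e^B]$. Wherever $\bar q\ne q$, we have $q/r\notin[1/2,2]$, and so

$$|\bar q-q|\le|q-r|\le6(\sqrt q-\sqrt r)^2.$$

Let $\nu$ be the normalization of $\bar q\mu_{\delta/2}$. The first two bounds hold at $t=\delta/2$ and are preserved by convolution. The third follows from (3), applied to $\nu$ and to $\mu$.

Under the prior $\mu_{\delta/2}$, the posterior given a Gaussian observation $x$ is a Gaussian of fixed covariance, shifted by a multiple of $x$ and by a bounded random vector. Under the prior $\nu$, the posterior has a bounded density with respect to this one. Its cumulants of order at least two are therefore bounded uniformly in $x$, so $\nu$ is regular. Finally, $u_t$ is bounded and has bounded Hessian, so it has bounded gradient. ∎

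**Proof of Theorem 3.** Take $\nu$ from Lemma 2 and put $w_t=g_t-u_t$. The drift in (2) is then $\nabla\log\tilde P_t+\nabla w_t$, and $|w|\le2B+2$. Moreover,

$$\|w_t\|_{\tilde P_t}\lesssim\|e^{w_t/2}-1\|_{\tilde P_t}=\mathsf{Hel}(\tilde P_t,e^{g_t}\mu_t)\le5\varepsilon.\tag{13}$$

Let $\Lambda=\log(T/\delta)$. Since $\tilde P_t\asymp\mu_t$, Theorem 2 and Lemma 2 give $\int_\delta^Tt\|\partial_tw_t\|_{\tilde P_t}^2\,dt\lesssim d\Lambda$. By Cauchy–Schwarz, the total length is $O(\sqrt d\,\Lambda)$, and the length on $[\delta,(1+\eta)\delta]$ is $O(\sqrt{\eta d\Lambda})$.

Apply Theorem 1 on the shifted interval $[\delta/2,T-\delta/2]$, with $C\varepsilon$ in place of $\varepsilon$ and with $\eta=c\varepsilon^2/(d\Lambda)$. Changing the initial law from $\tilde P_T$ to $\pi$, and the target from $\tilde P_\delta$ to $P_\delta$, costs at most $\mathrm{TV}(P_T,\pi)+12\varepsilon^2$. ∎

**Proof of Corollary 1.** Define $u$ and $w$ as above, and let $\tau=K^{-1}\log(2T/\delta)\le\varepsilon/\sqrt d$. Consider a cell $[t_k,t_{k+1}]$ that meets $[\delta,T]$. Estimate (13) holds at both of its endpoints. By (4) and Lemma 2, $u_t$ moves by $O(\varepsilon)$ in $L^2(\mu_{t_k})$ across the cell.

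Using (5) to change weights, we find that $g_{t_k}$ and $g_{t_{k+1}}$ are both within $O(\varepsilon)$ of $u_t$ in $L^2(\mu_t)$ throughout the cell. Hence $\|w_t\|_{\tilde P_t}\lesssim\varepsilon$ and $t\|\partial_tw_t\|_{\tilde P_t}\lesssim\varepsilon/\tau$. The total length is thus $O(K\varepsilon)$. Apply Theorem 1 as before, with $\eta=c\tau$. ∎

### 6.5 Proof of Theorem 4

Let $\Delta_t=\sup_{h,h'\in\mathcal H}\int(h-h')(\hat P_t-P_t)$. Given the data, $\hat P_t$ is the expected empirical measure of the noised data points. Jensen's inequality and symmetrization therefore give $\mathbb E\Delta_t\le4\mathscr R_n$.

Changing one data point changes $\Delta_t$ by at most $C/n$. By (3), $\Delta_t$ is $C\sqrt d$-Lipschitz in $\log t$. Apply McDiarmid's inequality on a grid of mesh $(nd)^{-1/2}$ in $\log t$, and take a union bound. With probability at least $1-\beta$,

$$\sup_{t\in[\delta/2,T]}\Delta_t\le4\mathscr R_n+C\sqrt{\frac1n\log\frac{ndT}{\beta\delta}}.$$

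Put $q=P_t/\mu_t$ and $r=e^{g_t}$. Since $h_t$ maximizes the empirical objective,

$$\mathsf A+\Delta_t\ge\mathsf I_f(P_t:\mu_t)-\int h_tP_t+\int f^\star(h_t)\mu_t=\int\big[f(q)-f(r)-f'(r)(q-r)\big]\mu_t.$$

We have $f''\ge c$ on $[e^{-B}/2,2e^B]$. By convexity, the bracket is at least $c\min(|q-r|^2,|q-r|)$, which dominates a constant multiple of $(\sqrt q-\sqrt r)^2$. Thus $\mathsf{Hel}(P_t,\mu_t^{\mathcal H})^2\lesssim\mathsf A+\Delta_t$.

Apply Theorem 3 with $\varepsilon^2$ equal to $C$ times the parenthesized sum in the statement. Its logarithm is $O(\log(ndT/\delta))$ because $\varepsilon\gtrsim n^{-1/4}$. If this $\varepsilon$ exceeds $1$, the claim is trivial. ∎

### 6.6 Proof of Theorem 5

Throughout, $t=2-s$ with $s\in[0,1]$.

**A corrector for travelling waves.** For $\alpha>0$, define the positive periodic function

$$k(z)=2\kappa\int_0^\infty\exp\big(-2u-2\alpha\sin z+2\alpha\sin(z-u)\big)\,du,$$

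where $\kappa$ is chosen so that $k$ has mean one over a period. Strict Jensen's inequality in $z$ gives $0<\kappa<1$. Also, $\frac12k'+(1+\alpha\cos z)k=\kappa$. Let $\xi$ be a periodic primitive of $k-1$. Then

$$\alpha\cos z+(1+\alpha\cos z)\,\xi'(z)+\tfrac12\xi''(z)=\kappa-1<0.\tag{14}$$

**Parts (a) and (b).** Let $\nu$, $P$ and $\mu$ be the point mass at the origin, so that the unguided drift is $-x/t$. Put $M=\lambda^2$ and $\omega=\lambda^3/\varepsilon$. For $y\in\mathbb R^2$, define

$$\rho(y)=\omega\operatorname{dist}(y,\lambda^{-1}\mathbb Z^2),\qquad V(y,v)=\vartheta(\rho)\sin(\rho-\omega^2v).$$

Here $\vartheta:\mathbb R\to[0,1]$ is smooth, equals $1$ on $[2,M-1]$, vanishes outside $[1,M]$, and satisfies $|\vartheta'|\le2$. So $V$ is supported on discs of radius $\varepsilon/\lambda$ around the lattice points. Their total Gaussian mass is $(\pi+o(1))\varepsilon^2\le4\varepsilon^2$, uniformly for $t\in[1/2,2]$.

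For (a), take $w_t(y)=V(y,t)$. For (b), write $x=(y,x')$ with $x'\in\mathbb R^{d'}$ and $d'=d-2\ge\lambda\omega^2$. Let $\mathcal H$ consist of the single discriminator with logit $V(y,\min(|x'|^2/d',3))$. The stated norm bounds follow from the mass of the discs. It remains to show that the output lies in a disc with probability bounded below.

*The clock.* Let $v_s=t$ in (a), and $v_s=|x'_s|^2/d'$ in (b). In (b), while $v<3$, Itô's formula gives

$$dv=\Big(1-\frac{2v}t+O(\omega^2/d')\Big)ds+2\sqrt{v/d'}\,d\beta'$$

for a Brownian motion $\beta'$, with $v_0=2+O_P(d'^{-1/2})$. By Grönwall's and Doob's inequalities, $\sup_s|v_s-t|\le\lambda^{-1/2}$ with probability $1-o(1)$. We stop the process if this fails. Before the stop, $v$ has drift $-1+o(1)$ in both cases.

*Touching a disc.* Every point is within $1/\lambda$ of a lattice point. From there, planar Brownian motion reaches the corresponding disc before leaving the concentric disc of radius $2/\lambda$ with probability at least $\log2/\log(2/\varepsilon)$. Each such attempt has mean duration at most $2/\lambda^2$. So the mean time to touch some disc is $O(1/\lambda)$.

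Until the first touch, $y$ follows the unguided process. Its law does not depend on $\varepsilon$ and is absolutely continuous with respect to that of Brownian motion with the same initial law. Hence, with probability $1-o(1)$, the sampler touches the boundary of a disc before $s=1/2$, at a point with $|y|\le\lambda$.

*Staying in the disc.* Use the fast time $\varsigma=\omega^2s$. For $M/2\le\rho\le M+1$, the process $\rho$ has unit diffusion coefficient and drift at most $4$ in absolute value. Put $\Phi=\rho-\omega^2v$. For $M/2\le\rho\le M-1$, we have

$$d\rho=(\cos\Phi+o(1))\,d\varsigma+d\beta,\qquad d\Phi=d\rho+(1+o(1))\,d\varsigma+o(1)\,d\beta',$$

where $\beta$ and $\beta'$ are independent Brownian motions in fast time. The errors are uniform. They come from the Bessel term $1/(2\rho)$, the unguided drift $O(\lambda/\omega)$, and the clock.

By (14) with $\alpha=1$, the process $\rho+\xi(\Phi)$ has drift $\kappa-1+o(1)$ and a bounded diffusion coefficient in this region. So $\exp(\gamma(\rho+\xi(\Phi)))$ is a supermartingale there for some universal $\gamma>0$. Starting from $\rho_0$ in the region,

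$$\mathbb P\big(\rho\text{ reaches }M-1\text{ before }M/2\text{ and before the stop}\big)\le Ce^{-\gamma(M-\rho_0)}.\tag{15}$$

Fix $A>1$ with $Ce^{-\gamma A}\le1/2$. Because the drift is bounded, $\rho$ descends from $M$ to $M-A$ within one unit of fast time, without reaching $M+1$, with probability at least a universal $p>0$. By (15), it then reaches $M-1$ before $M/2$ with probability at most $1/2$.

Once $\rho$ has reached $M/2$, any escape must begin with an upcrossing from $M/2$ to $3M/4$. Each upcrossing lasts at least one unit of fast time with conditional probability at least $1/2$. Their expected number is therefore $O(\omega^2)$. By (15), the probability that any of them leads to an escape is $O(\omega^2e^{-\gamma M/4})=o(1)$.

The output thus lies in a disc with probability at least $p/2-o(1)$, while the target gives the discs mass at most $4\varepsilon^2$. This proves (a) and (b).

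**Part (c).** Fix $\varepsilon$. The frequency $\omega$ will now tend to infinity. Let $\mu$ give the points $(0,1)$ and $(0,-1)$ equal masses, and let $P$ give them masses $3/4$ and $1/4$. Then

$$u_t:=\log(P_t/\mu_t)=\log\big(1+\tfrac12\tanh(x_2/t)\big).$$

Let $\mathcal H$ have the logits

$$g^v(x)=u_v(x_2)+\varepsilon\sin(\omega x_1-\omega^2v),\qquad v\in[1/2,2].$$

The objective at level $t\in[1/2,2]$ is $1+\int g^vP_t-\int e^{g^v}\mu_t$. Since $\tanh$ is odd, $e^{u_v}\mu_t$ is a probability density. By Fourier expansion, the Gaussian averages over $x_1$ depend on $v$ only through terms of size $O(e^{-\omega^2/4})$. Up to a constant independent of $v$, the objective therefore equals

$$-\mathrm{KL}(P_t\,\|\,e^{u_v}\mu_t)+O(e^{-\omega^2/4}).$$

By Pinsker's inequality, this divergence is at least $c(v-t)^2$. Every maximizer thus satisfies $v(t)=t+O(e^{-\omega^2/8})$, and so $\mathsf{Hel}(P_t,\mu_t^{\mathcal H})\le\varepsilon$ for large $\omega$.

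For any measurable choice of maximizers, replacing $v(t)$ by $t$ changes the drift by $O(\omega^3e^{-\omega^2/8})$. By Girsanov's theorem, this changes the output law by $o(1)$.

After this replacement, let $Y$ be the first coordinate. Put $\Phi=\omega Y-\omega^2t$ and $\tilde Y=Y+\xi(\Phi)/\omega$, with $\alpha=\varepsilon$. Itô's formula and (14) give

$$d\tilde Y=-(1-\kappa)\,\omega\,ds+k(\Phi)\Big(-\frac Yt\,ds+dW\Big).$$

Let $N=\int k(\Phi)\,dW$ and $z=\tilde Y-N$. Then

$$z'=-(1-\kappa)\,\omega-\frac{k(\Phi)}t\,z+O(1+|N|).$$

Here $0<k\le C$, and $\sup_s|N_s|=O_P(1)$ uniformly in $\omega$. Variation of constants gives $Y_1\le-c(1-\kappa)\,\omega+O_P(1)$. The first coordinate of the target is standard Gaussian, so the total variation error tends to $1$ as $\omega\to\infty$. ∎
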